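# Detecting Cycles in Dynamic Graphs without Recursion

Claude

*Autonomous unpublished manuscript*

## Abstract

A zero cycle in a digraph whose edges carry $k$-dimensional rational labels is a closed walk whose labels add up to zero. Kosaraju and Sullivan proved that zero cycles can be detected in polynomial time, in fact in time $O(|V|\log(|V|)Z)$, where $Z$ is the cost of one linear program. Their proof, and the later ones known to us, decompose the digraph recursively. We give a short proof with no decomposition: a vertex lies on a zero cycle iff one explicit linear program, with $2|E|$ variables and $O(|V|+|E|+k)$ constraints, is feasible. When the labels are scaled to integers and stored in words of a common length, enough for an edge index, this gives time $O(|V|Z)$. The same argument decides the whole problem with a single program in $(k+1)|E|$ variables. Under the same convention this takes time $O(Z)$ in every fixed dimension.

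## 1 Introduction

A dynamic graph is an infinite periodic digraph, of the kind used to model regular circuits and uniform recurrences [5,6]. It is described by a finite digraph $G(V,E)$ with labels $T(e)\in\mathbf Z^k$. Its vertex set is $V\times\mathbf Z^k$, and an edge $e$ from $u$ to $v$ joins $(u,z)$ to $(v,z+T(e))$ for every $z$. Thus it contains a cycle exactly when $G$ has a closed walk of total label zero.

Iwano and Steiglitz [5] asked for a polynomial time test. Kosaraju and Sullivan [7] gave one, with $k$ part of the input. It runs in time $O(|V|\log(|V|)Z)$, where $Z$ is the cost of a linear program with at most $2|E|$ variables and $O(|V|+|E|+k)$ constraints. By separate geometric arguments they obtained time $O(Z)$ for $k=2$ and $k=3$.

Linear programming easily finds a collection of cycles of total label zero. The difficulty is that the collection may be disconnected. The solutions known to us use a decomposition that goes back to Karp, Miller and Winograd [6]: find the edges that occur in some such collection, delete the others, and recurse on the components. Cohen and Megiddo [1] obtained a strongly polynomial algorithm for fixed $k$. The simplest version we know is that of Darte and Vivien [2], which finds the surviving edges with one linear program per recursive call. Duality and a dimension argument bound the depth of the recursion by $k+1$; see Zuleger [12]. The time bounds below are therefore not new. Our contribution is the proof.

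We write connectivity into the linear program. Besides counting how often a walk uses each edge, we add up the *times* at which it does so. Time increases along the walk, and we allow the clock to be reset only at one chosen vertex. Every component of a solution must then contain that vertex, so there is only one component. If we add up *positions* instead of times, no vertex need be chosen, because every component is forced to have total label zero.

This removes the computation of the surviving edges, the recursion and its inductive proof, and the analysis of its depth and cost. In fixed dimension it also removes duality and the geometry of cones. In their place we need one application of Cramer's rule, to bound how long the clock runs.

The ingredients have precedents. The time constraints adapt the single-commodity flow that Gavish and Graves [4] use to exclude subtours in the travelling salesman problem. The position constraints have the form of the conservation constraints of Marcucci, Umenberger, Parrilo and Tedrake [8], and are related by duality to Feautrier's affine scheduling programs [3]. Bounding the length of a walk through small solutions of a linear system is also standard; see Rackoff [9]. The formulations in [4,8] need integer variables. Our observation is that for zero cycles the linear relaxations are already exact, since a solution can be scaled. We have not seen this observation applied to the problem before.

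Section 2 fixes the notation and proves the length bound. Section 3 proves the main theorem. Section 4 treats fixed dimension, and Section 5 closes with two questions.

## 2 Linear Programming Framework

We use Euler's theorem, that a connected digraph in which every in-degree equals the corresponding out-degree has an Eulerian cycle. We also use three textbook facts [10].

- (a) Feasibility of a rational linear system can be decided in polynomial time, and a feasible system has a rational solution.
- (b) If $Au=c$, $u\ge0$ is feasible, it has a solution whose nonzero entries belong to linearly independent columns of $A$.
- (c) Every minor of the incidence matrix of a digraph is $0$, $1$ or $-1$.

**Definition 2.1** A *labeled digraph* $(G,T)$ is a digraph $G(V,E)$, with loops and parallel edges allowed, together with a map $T:E\to\mathbf Q^k$. A *cycle* is a closed walk $\langle e_1,\dots,e_q\rangle$ of length $q\ge1$, which may repeat vertices and edges. It is a *zero cycle* if $\sum_i T(e_i)=0$. Its *count vector* records how often each edge occurs in it.

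We assume that $E\neq\emptyset$ and that no vertex is isolated. Clearing denominators takes polynomial time and preserves the zero cycles. So from now on the label coordinates are integers of absolute value at most $W$, where $W\ge1$ is an integer.

**Definition 2.2** Let $IN(v)$ and $OUT(v)$ be the sets of edges entering and leaving $v$, and write $x(F)=\sum_{e\in F}x_e$. The *basic constraints* on $x=(x_e)_{e\in E}$ are those of the multicycle program of [7]:

$$x(IN(v))=x(OUT(v))\quad\text{for } v\in V,\tag{1}$$

$$\sum_{e\in E}x_eT(e)=0,\tag{2}$$

$$x\ge0,\qquad x(E)\ge1.\tag{3}$$

The *support* of $x$ consists of the edges with $x_e>0$ and their endpoints. Connectivity and components are meant in the undirected sense.

**Theorem 2.3** *The count vectors of zero cycles are exactly the integer solutions of (1)–(3) with connected support.*

**Proof:** The count vector of a zero cycle clearly has these properties. Conversely, take $x_e$ copies of each edge $e$ of the support. By (1) the resulting connected digraph has an Eulerian cycle, and by (2) this is a zero cycle. ∎

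**Theorem 2.4** *Let $M=|E|^2(|E|W)^k$. A vertex that lies on a zero cycle lies on one of length at most $M$.*

**Proof:** Let $F$ be the edge set of the given cycle, and let $A$ be the matrix of (1) and (2) restricted to the columns $F$. Every minor of $A$ has absolute value at most $D=(|E|W)^k$. To see this, expand it along its at most $k$ rows from (2), and apply (c) to the minors that remain.

The count vector of the cycle satisfies $Ax=0$, $x\ge\mathbf1$. By (b), applied to $u=x-\mathbf 1$, this system has a solution $x$ that equals $1$ outside a set $J$ of independent columns. Choose a nonsingular square submatrix $B$ with column set $J$, taking $\det B=1$ if $J$ is empty. By Cramer's rule, each entry of $|\det B|\,x$ is a signed sum of at most $|E|$ minors of $A$. Hence each entry is an integer between $1$ and $|E|D$. By Theorem 2.3 this vector counts a zero cycle with the same edge set $F$. Its length is at most $|E|^2D=M$. ∎

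The next definition is needed only to express running times in terms of $Z$.

**Definition 2.5** A *word* has $\lceil\log_2(|E|W)\rceil+2$ bits, enough for a label coordinate or an edge index. The basic constraints have $|E|$ variables and $O(|V|+|E|+k)$ rows, and their nonzero coefficients fill $O(k|E|)$ words. Let $Z$ be a polynomial bound on the time to write down and solve a linear program of this size. As in [7], one may use Vaidya's bound [11] of $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations for $m$ constraints, $n$ variables and $L$ bits. Enlarging these parameters by constant factors changes $Z$ by a constant factor.

## 3 Zero Cycles in Arbitrary Dimension

**Definition 3.1** For a vertex $r$, the program $\mathrm{TIME}(r)$ has variables $x_e$ and $y_e$ for $e\in E$. It consists of (1)–(3) and

$$0\le y_e\le x_e\quad\text{for } e\in E,\tag{4}$$

$$M\,\bigl(y(OUT(v))-y(IN(v))\bigr)=x(OUT(v))\quad\text{for } v\ne r.\tag{5}$$

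**Theorem 3.2** *A vertex $r$ lies on a zero cycle iff $\mathrm{TIME}(r)$ is feasible.*

**Proof:** Suppose $r$ lies on a zero cycle. By Theorem 2.4 there is a zero cycle $\langle e_1,\dots,e_q\rangle$ that starts and ends at $r$ and has $q\le M$. Let $x$ be its count vector, and put

$$y_e=\sum_{i\,:\,e_i=e}\frac iM .$$

Then (1)–(4) hold. A visit to $v\ne r$ enters at some step $i$ and leaves at step $i+1$, so it contributes $1$ to each side of (5). Hence (5) holds too.

Conversely, take a rational solution and multiply it by a positive integer to make it integral. It remains a solution. Let $S$ be the vertex set of a component of the support of $x$, and suppose $r\notin S$. Add the equations (5) over $v\in S$. On the left, edges with both ends in $S$ cancel. Edges with exactly one end in $S$ have $x_e=0$, and so $y_e=0$ by (4). Thus the left side is zero while the right side is positive, a contradiction.

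The support is nonempty by (3), and each of its components contains $r$. It is therefore connected, and Theorem 2.3 gives a zero cycle through $r$. ∎

**Algorithm ZTEST$(G,T)$**

Input: a labeled digraph $(G,T)$ of any dimension.
Output: whether it has a zero cycle.

```
1. FOR EACH r in V: IF TIME(r) is feasible THEN RETURN Yes
2. RETURN No
```

**Theorem 3.3** *ZTEST detects zero cycles in polynomial time, with $k$ part of the input. It solves at most $|V|$ linear programs, each with $2|E|$ variables and $O(|V|+|E|+k)$ constraints. With $Z$ as in Definition 2.5, its running time is $O(|V|Z)$, and in particular $O(|V|\log(|V|)Z)$.*

**Proof:** Correctness is Theorem 3.2, and the numbers of variables and constraints can be read from (1)–(5). The number $M$ fits in $k+2$ words and occurs as a coefficient at most $2|E|$ times. So the nonzero coefficients of $\mathrm{TIME}(r)$ fill $O(k|E|)$ words, and each program costs $O(Z)$. ∎

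This completes the proof of the main theorem of [7].

*Remark.* The bound $O(|V|\log(|V|)Z)$ also holds if Vaidya's bound is evaluated with only $\Theta(\log(W+1))$ bits per label coordinate. Name the difference in (5) by a new variable, so that $M$ occurs only $|V|-1$ times. Since $|V|\log_2|E|\le|V|\log_2|V|+|E|$ and $|V|\le2|E|$, these occurrences take $O(k|E|\log(W+1)\log|V|)$ bits. So $L$ grows by a factor $O(\log|V|)$, and Vaidya's bound is linear in $L$.

## 4 Zero Cycles in Fixed Dimension

We now record positions instead of times. A zero cycle returns to its starting position, so no vertex has to be exempted.

**Definition 4.1** The program POSITION has a variable $x_e$ and a vector $p_e$ of $k$ variables for each $e\in E$. It consists of (1)–(3) and

$$-MWx_e\le (p_e)_j\le MWx_e\quad\text{for } e\in E,\ 1\le j\le k,\tag{6}$$

$$\sum_{e\in OUT(v)}p_e=\sum_{e\in IN(v)}\bigl(p_e+x_eT(e)\bigr)\quad\text{for } v\in V.\tag{7}$$

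**Theorem 4.2** *$(G,T)$ has a zero cycle iff POSITION is feasible.*

**Proof:** If there is a zero cycle, Theorem 2.4 gives one, $\langle e_1,\dots,e_q\rangle$, with $q\le M$. Let $x$ be its count vector, and put

$$s_i=\sum_{h<i}T(e_h),\qquad p_e=\sum_{i\,:\,e_i=e}s_i .$$

The coordinates of $s_i$ are at most $MW$ in absolute value, which gives (6). Because the total label is zero, $s_{i+1}=s_i+T(e_i)$ holds with indices read modulo $q$. Adding these identities over all $i$ with $e_i\in IN(v)$ gives (7).

Conversely, scale a rational solution to an integral one, and let $K$ be the edge set of a component of the support of $x$. Every other edge that touches this component has $x_e=0$, and so $p_e=0$ by (6). Add the equations (7) over the vertices of the component. The vectors $p_e$ cancel, leaving $\sum_{e\in K}x_eT(e)=0$. So the vector that equals $x$ on $K$ and zero elsewhere satisfies (1)–(3), and Theorem 2.3 gives a zero cycle. ∎

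**Theorem 4.3** *With $Z$ as in Definition 2.5, zero cycles can be detected in time $O(Z)$ for every fixed $k$, in particular for $k=2$ and $k=3$.*

**Proof:** POSITION has $(k+1)|E|$ variables and $O(k(|V|+|E|))$ constraints, and its nonzero coefficients fill $O(k^2|E|)$ words. For fixed $k$ these are within constant factors of the parameters that define $Z$. ∎

## 5 Conclusions and Open Problems

Zero cycle detection reduces directly to linear feasibility, through $|V|$ independent programs in $2|E|$ variables or through one program in $(k+1)|E|$ variables. For unbounded $k$, is there an equally explicit single program with $O(|E|)$ variables? Our programs contain the large coefficient $M$, and we make no claim of strong polynomiality. Can they be used to simplify the strongly polynomial algorithm of [1] for fixed dimension?

## References

[1] E. Cohen and N. Megiddo. Strongly polynomial-time and NC algorithms for detecting cycles in periodic graphs. *Journal of the ACM*, 40(4):791–830, 1993.

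[2] A. Darte and F. Vivien. Revisiting the decomposition of Karp, Miller and Winograd. *Parallel Processing Letters*, 5(4):551–562, 1995.

[3] P. Feautrier. Some efficient solutions to the affine scheduling problem. I. One-dimensional time. *International Journal of Parallel Programming*, 21(5):313–347, 1992.

[4] B. Gavish and S. C. Graves. The travelling salesman problem and related problems. Working Paper OR 078-78, Massachusetts Institute of Technology, 1978.

[5] K. Iwano and K. Steiglitz. Testing for cycles in infinite graphs with periodic structure. In *Proc. 19th ACM STOC*, pages 46–55, 1987.

[6] R. M. Karp, R. E. Miller and S. Winograd. The organization of computations for uniform recurrence equations. *Journal of the ACM*, 14(3):563–590, 1967.

[7] S. R. Kosaraju and G. F. Sullivan. Detecting cycles in dynamic graphs in polynomial time (preliminary version). In *Proc. 20th ACM STOC*, pages 398–406, 1988.

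[8] T. Marcucci, J. Umenberger, P. A. Parrilo and R. Tedrake. Shortest paths in graphs of convex sets. arXiv:2101.11565, 2021.

[9] C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science*, 6:223–231, 1978.

[10] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[11] P. M. Vaidya. An algorithm for linear programming which requires $O(((m+n)n^2+(m+n)^{1.5}n)L)$ arithmetic operations. In *Proc. 19th ACM STOC*, pages 29–38, 1987.

[12] F. Zuleger. Ranking functions for vector addition systems. arXiv:1710.10292, 2017.
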